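# TRANSFER OF OPTIMAL RATES BETWEEN SAMPLING AND WHITE NOISE MODELS, FOR EVERY METRIC LOSS AND EVERY POSITIVE HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

Consider an arbitrary collection $\Theta$ of functions on $[0,1]^d$ which are uniformly bounded away from zero and one and satisfy a common Hölder condition of some order $p>0$. Let $T$ be any map from $\Theta$ into any metric space. Four models are compared: Gaussian white noise, density estimation, binary regression, and regression with unspecified subexponential errors, the last two having a uniform random design. It is shown that an estimator of $T(\theta)$ in any one of them can be converted into an estimator in any other that is as accurate at every $\theta$, apart from constant factors in the error and the sample size and a vanishing term in the error probability. The four models therefore have the same optimal rates of convergence, among rates that change by a bounded factor when the sample size is doubled. This includes the range $p<d/2$, where equivalence in Le Cam's sense fails. Normal regression with known variance corresponds in the same way to white noise observations of finitely many powers of $\theta$. Without any smoothness, white noise is compared with density estimation and binary regression at the cost of logarithmic factors.

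*AMS subject classifications.* Primary 62G20; secondary 62B15, 62G05.

*Key words and phrases.* Optimal rate of convergence, nonparametric regression, density estimation, white noise, comparison of experiments.

## 1. Discussion

Stone (1982) found the optimal rates of convergence for estimating a smooth regression function and its derivatives in the $L^q$ norms, $0<q\le\infty$. He remarked on the surprising resemblance between these rates and those for density estimation. The resemblance has since appeared for many other classes, targets and losses, and it extends to the Gaussian white noise model. The purpose of this paper is to derive it from one theorem, which does not require the rate to be known.

Two partial explanations are available. The first is that for certain losses the rate is given by a formula common to the models. Metric entropy provides one for Hellinger or $L^2$ loss (Birgé, 1983; Yang and Barron, 1999). A modulus of continuity provides one for a linear functional on a convex class (Donoho and Liu, 1991).

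The second is asymptotic equivalence in the sense of Le Cam (1964), which covers all bounded losses. Equivalence with a suitable white noise model was proved for regression by Brown and Low (1996), Grama and Nussbaum (1998), Brown, et al. (2002) and Reiß (2008), and for density estimation by Nussbaum (1996); see also Ray and Schmidt-Hieber (2018). These results require smoothness $p>d/2$. In dimension five this already excludes the class of twice differentiable functions. Efromovich and Samarov (1996) and Brown and Zhang (1998) gave counterexamples at low smoothness. In the related setting of small densities, Ray and Schmidt-Hieber (2019) pointed out that rates can agree although equivalence fails.

It will be shown that, when the loss obeys the triangle inequality and constant factors are ignored, the threshold $d/2$ can be replaced by zero.

To see the idea, suppose that a preliminary estimator has located $\theta$ uniformly to within a small power of $1/n$. A rule with $N$ possible values in one model can then be imitated in another, so that each value keeps at least $N^{-1/k}$ times its probability; here $k$ is a small power of $n$. For an estimator $\log N$ may be nearly $n$, so this guarantee is very weak. But running the imitation on many randomly perturbed copies of the data gives a list which very likely contains a good value, and whose logarithmic size is smaller than $\log N$ by a power of $n$. The triangle inequality allows the original estimator to choose from this list, and that choice is a rule with fewer values. After a bounded number of repetitions $N^{1/k}$ is close to one, and the imitation is almost exact.

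To state the results, let $\Theta$ be any nonempty collection of measurable functions on $I=[0,1]^d$. Let $0<\kappa<1/2$, $0<p\le1$ and $K\ge2$. The first condition keeps the noise levels of the models comparable.

**CONDITION 1.** *$\kappa\le\theta(x)\le1-\kappa$ for $\theta\in\Theta$ and $x\in I$.*

The second is used only to obtain a preliminary estimator. It holds for any subset of a bounded Hölder ball of positive order.

**CONDITION 2.** *$|\theta(x)-\theta(x')|\le K|x-x'|^p$ for $\theta\in\Theta$ and $x,x'\in I$.*

In each of the following models $n$ is called the *size*.

**MODEL 1** *White noise.* The observation is $\theta(x)\,dx+n^{-1/2}W(dx)$, where $W$ is standard Gaussian white noise on $I$.

**MODEL 2** *Density estimation.* There are $n$ independent observations with density $\theta/\omega$. Whenever this model is mentioned, $\omega=\int\theta$ is assumed to be the same for all $\theta\in\Theta$. (Any class of densities uniformly bounded away from zero and infinity has this form.)

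**MODEL 3** *Binary regression.* There are $n$ independent copies of $(X,Y)$, where $X$ is uniform on $I$ and, given $X$, $Y$ is Bernoulli with mean $\theta(X)$.

**MODEL 4** *Regression with unspecified errors.* The same, except that the conditional distribution of $Y$ is only known to satisfy $E(Y\mid X)=\theta(X)$ and $E(e^{|Y|/K}\mid X)\le K$. Here an error probability under $\theta$ means its supremum over all such conditional distributions.

By rejection sampling, the uniform design can be exchanged for any known design density bounded away from zero and infinity.

Let $T$ map $\Theta$ into a space with metric $\rho$. An *estimator* $\hat T$ is a possibly randomized function of the data with values in that space, whose distance from each fixed point is measurable.

**THEOREM 1.** *Suppose that Conditions 1 and 2 hold and let $\nu>0$. There are positive constants $c$, $C$ and $n_0$, depending only on $d,p,K,\kappa$ and $\nu$, with the following property. Choose any two of Models 1–4, in either order. Let $n\ge n_0$ and $r_0>0$, and let $\hat T$ be an estimator in the first model with size $n$. Then there is an estimator $\tilde T$ in the second model with size $Cn$ such that*

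$$P_\theta\{\rho(\tilde T,T(\theta))>Cr\}\le(1+n^{-c})\,P_\theta\{\rho(\hat T,T(\theta))>r\}+n^{-\nu}\tag{1.1}$$

*for all $\theta\in\Theta$ and $r\ge r_0$.*

The number $r_0$ may be arbitrarily small, and $\Theta$, $T$ and $\rho$ may vary with $n$.

Following Stone (1982), call $\{b_n\}$ a *lower rate* if

$$\inf_{\hat T}\sup_\Theta P_\theta\{\rho(\hat T,T(\theta))\ge ab_n\}$$

tends to one for some $a>0$, an *achievable rate* if this quantity tends to zero for some $a>0$, and an *optimal rate* if it is both. Call a positive sequence *regular* if $b_{n'}/b_n$ is bounded away from zero and infinity for $n\le n'\le2n$. Applying (1.1) in both directions, with $r$ a multiple of $b_n$, gives the following.

**COROLLARY.** *Under Conditions 1 and 2, a regular sequence which is a lower, achievable or optimal rate in one of Models 1–4 has the same property in the others.*

No convexity of $\Theta$ is required, and $T$ need not be linear or continuous. The corollary applies to derivatives in any $L^q$ norm, including $q=\infty$ (use $\|\cdot\|_q^q$ if $q<1$). It applies equally to level sets in Hausdorff distance, to nonlinear inverse problems, and to tests of composite hypotheses. Since a single $\tilde T$ satisfies (1.1) at every $\theta$, adaptation to subclasses of $\Theta$ is also preserved.

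When the error distribution is known, regression can be strictly more informative than white noise. Consider *normal regression*, in which $X$ is uniform and $Y-\theta(X)$ is standard normal and independent of $X$. The average of $Y^2-1$ estimates $\int\theta^2$ at the rate $n^{-1/2}$. Over a Hölder ball with $d=1$ and $p<1/4$ this is impossible in Model 1 (see Efromovich and Samarov, 1996). The next theorem says that finitely many powers of $\theta$ account for the whole difference.

**THEOREM 2.** *Suppose that Conditions 1 and 2 hold, let $\nu>0$, and let $m\ge(\nu+2)(4+2d/p)$ be an integer. The conclusion of Theorem 1, with constants depending also on $m$, holds in both directions between normal regression and the model of $m$ independent observations*

$$\theta(x)^j\,dx+n^{-1/2}W_j(dx),\qquad1\le j\le m.$$

Smoothness can be dropped at a logarithmic price.

**THEOREM 3.** *Suppose only that Condition 1 holds and let $\nu>0$. There are constants $C$ and $n_0$, depending only on $\kappa$ and $\nu$, with the following property. Choose Model 1 and one of Models 2 and 3, in either order. Given $n\ge n_0$, $r_0>0$ and an estimator $\hat T$ in the first model with size $n$, there is an estimator $\tilde T$ in the second with size at most $Cn\log n$ such that, for all $\theta\in\Theta$ and $r\ge r_0$,*

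$$P_\theta\{\rho(\hat T,T(\theta))>r\}\le\tfrac13\quad\text{implies}\quad P_\theta\{\rho(\tilde T,T(\theta))>Cr\log n\}\le n^{-\nu}.$$

Theorem 1 cannot be obtained by simulating the data of one model from a larger sample in another. It is shown in Section 5 that if $p<d/2$, then for some $c>0$ even $n^{1+c}$ binary observations cannot reproduce white noise of size $n$. The same example shows that the triangle inequality is needed, and that the factor multiplying $r$ in (1.1) cannot be less than two.

The imitation of rules is treated in Section 2 and the lists in Section 3. The theorems are proved in Section 4. Several tools come from earlier work:

- The passage from Bayes values to rules is that of Blackwell (1953) and Le Cam (1964).
- Interpolation applied to a smoothed maximum is familiar from Gaussian approximation (Chernozhukov, Chetverikov and Kato, 2013) and from comparisons of sparse and Gaussian spin systems (Dembo, Montanari and Sen, 2017).
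- Reverse hypercontractivity was used by Liu, van Handel and Verdú (2020) to prove converse coding theorems.

Comparisons of channels that fall short of simulation are studied by Makur and Polyanskiy (2018) and, for Poisson and Gaussian mixtures, by Teh and Polyanskiy (2023).

The results leave several questions open.

**QUESTION 1.** Can the logarithmic factors in Theorem 3 be removed?

**QUESTION 2.** The proof gives a factor multiplying $r$ in (1.1) which grows with $d/p$. Does the factor two always suffice?

**QUESTION 3.** The conversion uses compactness and very long lists. When can an estimator computable in polynomial time be converted into another such estimator?

## 2. Rules with finitely many values

In this section and the next, $\Theta$ is an arbitrary index set. Let $(S,\mu)$ be a probability space with $L^2(\mu)$ separable, and let $g_\theta$, $\theta\in\Theta$, be measurable functions on $S$. Let $\mathcal G_t(g)$ be the experiment of observing $t^{1/2}g_\theta+W$, where $W$ is standard Gaussian white noise on $L^2(\mu)$. Given distributions $Q_\theta$, let $\mathcal P_t(Q)$ be the experiment of observing a random sample from $Q_\theta$ whose size is Poisson with mean $t$. A *rule* is a randomized statistic.

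Two cases are considered.

*Case I.* Here $\int g_\theta\,d\mu=0$, $|\log(1+g_\theta)|\le\varepsilon$ and $Q_\theta=(1+g_\theta)\mu$. Set $R=\mu$.

*Case II.* Here $|g_\theta|\le\varepsilon$, $B$ is a positive integer, and $Q_\theta$ is the distribution of a pair $(X,Y)$ in $S\times\{-B,\dots,B\}$ such that

$$\begin{gathered}E(Y;X\in dx)=g_\theta(x)\mu(dx),\\ E(Y^2;X\in dx)\le\sigma^2\mu(dx),\qquad P(X\in dx)\le D\mu(dx),\end{gathered}\tag{2.1}$$

where $\sigma,D\ge1$. Let $R$ be the product of $\mu$ and the uniform distribution on $\{-B,\dots,B\}$. Then $Q_\theta\le3DB\,R$.

Given probability weights $w$ on a finite set and a positive function $b$ on that set, put $M_\alpha(b)=(E_wb^\alpha)^{1/\alpha}$ for $\alpha\ne0$. If $b_s=b_0+sh$, then direct differentiation gives

$$\frac{d^2}{ds^2}M_\alpha(b_s)=(\alpha-1)M_\alpha(b_s)\operatorname{Var}_{w_s}(h/b_s),\qquad w_s\propto w\,b_s^\alpha.\tag{2.2}$$

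**LEMMA 1.** *If $E_wb=1$ and $\max b/\min b\le\Lambda$, then*

$$|M_\alpha(b)-1|\le\tfrac12|\alpha-1|\,\Lambda^{|\alpha|+3}\operatorname{Var}_wb.$$

**PROOF.** Let $b_s=1+s(b-1)$ for $0\le s\le1$. At $s=0$ the function $M_\alpha(b_s)$ has value one and derivative zero. Also $\Lambda^{-1}\le b_s\le\Lambda$ and $w_s\le\Lambda^{|\alpha|}w$. Bound the variance in (2.2) by the second moment and apply Taylor's formula. ∎

**LEMMA 2.** *Let $k\ge2$. In Case I set*

$$\mathcal E=\mathcal P_t(Q),\qquad\mathcal F=\mathcal G_{\lambda t}(g),\qquad\lambda=e^{(2k+7)\varepsilon}.$$

*In Case II suppose that $5(k+1)\varepsilon B\le\sigma^2$ and that $dQ_\theta/dR$ is bounded away from zero, and set*

$$\mathcal E=\mathcal G_t(g),\qquad\mathcal F=\mathcal P_{\lambda t}(Q),\qquad\lambda=4\sigma^2.$$

*Let $\hat a$ be a rule in $\mathcal E$ with values in a set $A$ of $N$ elements. Then there are rules $a^-$ and $a^+$ in $\mathcal F$, with values in $A$, such that for all $\theta\in\Theta$ and $U\subset A$,*

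$$P_\theta(a^-\in U)\ge N^{-1/k}P_\theta(\hat a\in U),\qquad P_\theta(a^+\in U)\le N^{1/k}P_\theta(\hat a\in U).\tag{2.3}$$

**PROOF.** The experiment $\mathcal F$ is dominated. Its rules, regarded as vectors of conditional probabilities, form a weak\* compact convex subset of $(L^\infty)^N$, and each inequality in (2.3) defines a closed subset. It can therefore be assumed that $\Theta$ is finite.

Fix positive numbers $u_{\theta a}$ and let $\alpha$ be $k$ or $-k$. For $v\in(0,\infty)^\Theta$ set

$$f_a(v)=\sum_\theta u_{\theta a}v_\theta,\qquad\varphi(v)=\Big(\sum_af_a(v)^\alpha\Big)^{1/\alpha},\qquad w_a=\frac{f_a(v)^\alpha}{\varphi(v)^\alpha}.$$

Let $\ell_\theta=dQ_\theta/dR$. Let $g_a$ and $\ell_a$ be the averages of $g_\theta$ and $\ell_\theta$ with weights $u_{\theta a}v_\theta/f_a(v)$. Set

$$\bar g(x)=E_wg_a(x),\qquad V=\int\operatorname{Var}_w\{g_a(x)\}\,\mu(dx).$$

Consider the vectors of likelihood ratios in $\mathcal G_s(g)$ and $\mathcal P_s(Q)$, taken with respect to pure noise and to sampling from $R$. Under these reference distributions they can be realized as Markov processes in $s$, which evolve by coordinatewise multiplication. The first is a geometric Brownian motion with zero drift and covariance matrix $(\int g_\theta g_{\theta'}\,d\mu)$. The second is multiplied, at unit rate, by the vector $(\ell_\theta)$ evaluated at a draw from $R$. By Itô's formula and (2.2), their generators applied to $\varphi$ are respectively

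$$\tfrac12(\alpha-1)V\varphi(v)\qquad\text{and}\qquad\Gamma\varphi(v),\quad\text{where}\quad\Gamma=\int M_\alpha(\ell_a)\,dR-1.\tag{2.4}$$

Both have the sign of $\alpha$, the second by Jensen's inequality.

In Case I apply Lemma 1 to $b_a=(1+g_a(x))/(1+\bar g(x))$, with $\Lambda=e^{2\varepsilon}$. This gives

$$|M_\alpha(1+g_a)-(1+\bar g)|\le\tfrac12|\alpha-1|\,e^{(2k+7)\varepsilon}\operatorname{Var}_wg_a.$$

Since $\int\bar g\,d\mu=0$,

$$|\Gamma|\le\tfrac12\lambda|\alpha-1|V.\tag{2.5}$$

In Case II set

$$z_a(x)=\frac{\alpha-1}{4\sigma^2}\{g_a(x)-\bar g(x)\},\qquad b_a(x,y)=1+yz_a(x).$$

Then $E_wb_a=1$ and $|yz_a|\le1/10$. The conjugate exponent $\alpha'=\alpha/(\alpha-1)$ lies in $[2/3,2]$, and $|\alpha'-1|=1/|\alpha-1|$. Since $(11/9)^6<4$, Lemma 1 yields

$$\left|\frac{b_a}{M_{\alpha'}(b)}-b_a\right|\le\frac{2y^2\operatorname{Var}_wz_a}{|\alpha-1|}.\tag{2.6}$$

By Hölder's inequality if $\alpha=k$, and by its reverse form if $\alpha=-k$,

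$$\operatorname{sgn}(\alpha)\left\{M_\alpha(\ell_a)-\frac{E_w(b_a\ell_a)}{M_{\alpha'}(b)}\right\}\ge0.$$

Each distribution $\ell_aR$ satisfies (2.1) with $g_a$ in place of $g_\theta$. Hence

$$\int E_w(b_a\ell_a)\,dR=1+\frac{(\alpha-1)V}{4\sigma^2}.$$

By (2.6) and the second relation in (2.1), dividing the integrand by $M_{\alpha'}(b)$ changes this integral by at most $|\alpha-1|V/(8\sigma^2)$. Consequently

$$\lambda|\Gamma|\ge\tfrac12|\alpha-1|V.\tag{2.7}$$

Let $L^{\mathcal E}_s$ and $L^{\mathcal F}_s$ be independent versions of the two likelihood processes. Set $\Phi(s,s')=E\varphi(L^{\mathcal E}_sL^{\mathcal F}_{s'})$, the product being coordinatewise. The expressions in (2.4) are continuous and $O(\sum v_\theta)$, and the processes have locally bounded second moments. So $\Phi$ is continuously differentiable, and its partial derivatives are the expectations of those expressions at $v=L^{\mathcal E}_sL^{\mathcal F}_{s'}$. By (2.5) or (2.7), $\operatorname{sgn}(\alpha)\Phi(t-s,\lambda s)$ is nondecreasing for $0\le s\le t$.

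If $\alpha=k$, then $\max f_a\le\varphi\le N^{1/k}\max f_a$. If $\alpha=-k$, then $\varphi\le\min f_a\le N^{1/k}\varphi$. Comparing $s=0$ with $s=t$ gives

$$\begin{aligned}E\max_af_a(L^{\mathcal F}_{\lambda t})&\ge N^{-1/k}E\max_af_a(L^{\mathcal E}_t),\\ E\min_af_a(L^{\mathcal F}_{\lambda t})&\le N^{1/k}E\min_af_a(L^{\mathcal E}_t).\end{aligned}\tag{2.8}$$

By continuity this holds for all nonnegative $u_{\theta a}$.

The expectations in (2.8) are the largest and smallest values of $\sum u_{\theta a}P_\theta(\text{the rule equals }a)$ over all rules in the indicated experiment. The matrices of these probabilities attainable in $\mathcal F$ form a compact convex set. If none of them were entrywise at least $N^{-1/k}P_\theta(\hat a=a)$, a separating hyperplane would supply nonnegative $u_{\theta a}$ violating the first line of (2.8). Thus $a^-$ exists. The second line gives $a^+$ in the same way. ∎

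## 3. Shrinking lists

Let $k\ge2$ and let $\mathcal E$ be as in Lemma 2. In Case II it is still assumed that $5(k+1)\varepsilon B\le\sigma^2$, but no lower bound on $dQ_\theta/dR$ is required. Fix $0<\delta\le1/3$ and set

$$N_0=\delta^{-2}\exp\Big(t\sup_\theta\int g_\theta^2\,d\mu\Big).$$

The data used to imitate $\mathcal E$ come in independent *blocks*. From a block $Z$, any number of conditionally independent *copies* can be generated without knowing $\theta$, as follows.

In Case I a block is an observation from $\mathcal G_{2\lambda t}(g)$. A copy is $2^{-1/2}(Z+W')$, where $W'$ is fresh white noise; it is an observation from $\mathcal G_{\lambda t}(g)$. Set $\gamma=1/3$.

In Case II a block is a random sample from $Q_\theta$ of size

$$n'=\lceil64\sigma^2t+\log(N_0/\delta^2)\rceil.$$

A copy is formed by replacing each observation, independently with probability $\eta=1/(2B^2)$, by a draw from $R$. Set $\gamma=1/(12DB^3)$.

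Such a copy is a sample from $Q'_\theta=(1-\eta)Q_\theta+\eta R$. This distribution has density at least $\eta$ and satisfies (2.1) with $(1-\eta)g_\theta$ and $2\sigma^2$ in place of $g_\theta$ and $\sigma^2$. Also $\mathcal G_t(g)=\mathcal G_{t'}((1-\eta)g)$ for some $t'\le4t$. So Lemma 2 applies to a Poisson sample from $Q'_\theta$ of mean size at most $32\sigma^2t$. That sample can be taken from the copy unless its size exceeds $n'$. The latter event has probability at most $\exp(64\sigma^2t-n')\le\delta^2/N_0$, and on it the rules are given arbitrary values.

In both cases, therefore, there are rules based on one copy which satisfy (2.3) up to an additive error of $\delta^2/N_0$. In particular, if $N\le N_0$, then

$$P_\theta(\hat a\in U)\ge\delta\quad\text{implies}\quad P_\theta(a^-\in U)\ge\delta^2N^{-1/k},\tag{3.1}$$

and

$$P_\theta(a^+\in U)\le N^{1/k}P_\theta(\hat a\in U)+\delta.\tag{3.2}$$

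Two forms of reverse hypercontractivity are needed. Write $\|\psi\|_s=(E\psi^s)^{1/s}$. For bounded $\psi\ge0$ and $s'<0<s<1$,

$$\|\Pi\psi\|_{s'}\ge\|\psi\|_s\tag{3.3}$$

in each of the following situations.

(a) The measure is standard Gaussian, $\Pi\psi(w)=E\psi(\xi w+(1-\xi^2)^{1/2}W')$, and $\xi^2\le(1-s)/(1-s')$ (Borell, 1982). The case of countably many coordinates follows by martingale convergence.

(b) The measure is a finite product of arbitrary probability measures. The operator $\Pi$ redraws each coordinate from its own distribution, independently with probability $\eta'$, and $1-\eta'\le(1-s)/(1-s')$ (Mossel, Oleszkiewicz and Sen, 2013).

**LEMMA 3.** *Suppose that an event, determined by a copy and further randomization, has probability $\pi>0$ under $\theta$. Let $\zeta$ be its conditional probability given the block. Then $P_\theta\{\zeta<(\delta\pi)^{1/\gamma}\}\le\delta$.*

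**PROOF.** It suffices to write $\zeta=\Pi\psi$, where $0\le\psi\le1$, $E\psi=\pi$ and (3.3) holds with $s=\gamma$ and $s'=-\gamma$. For then $E\zeta^{-\gamma}\le1/E\psi^\gamma\le1/\pi$, and Markov's inequality applies.

In Case I regard the event as depending on the noise in the copy, and use (a) with $\xi^2=1/2$.

In Case II let $\eta'=2\gamma=\eta/(3DB)$, so that $\eta'Q_\theta\le\eta R$. Let $\eta''=(\eta-\eta')/(1-\eta')$. The replacement of an observation can be carried out in two stages. First redraw it from $Q_\theta$ with probability $\eta'$. Then redraw it with probability $\eta''$ from the probability measure

$$\{\eta R-(1-\eta'')\eta'Q_\theta\}/\eta''.$$

Let $\psi$ be the conditional probability of the event given the outcome of the first stage. Since $1-2\gamma\le(1-\gamma)/(1+\gamma)$, (b) applies. ∎

**LEMMA 4.** *Suppose that $k\gamma\ge2$ and let $J$ be a positive integer such that $(k\gamma)^J\ge\log N_0$. Given $r_0>0$ and an estimator $\hat T$ in $\mathcal E$, there is an estimator $\tilde T$ based on $J+1$ blocks such that, for all $\theta$ and $r\ge r_0$,*

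$$\begin{aligned}&P_\theta\{\rho(\tilde T,T(\theta))>(2J+5)r\}\\&\qquad\le\delta^{-11/(k\gamma)}P_\theta\{\rho(\hat T,T(\theta))>r\}+(2J+1)\delta.\end{aligned}\tag{3.4}$$

**PROOF.** Let $r(\theta)$ be the smallest $r\ge r_0$ such that $P_\theta\{\rho(\hat T,T(\theta))\le r\}\ge\delta$. If $r<r(\theta)$, the right side of (3.4) exceeds one. So only $r\ge r(\theta)$ need be considered.

A first list will be chosen without data. Let $P_0$ be the distribution in $\mathcal E$ that corresponds to $g=0$. In both cases $\int(dP_\theta/dP_0)^2dP_0=\exp(t\int g_\theta^2d\mu)$. By Schwarz's inequality,

$$P_0\{\rho(\hat T,T(\theta))\le r(\theta)\}\ge1/N_0.\tag{3.5}$$

Choose $\theta_1$ with $r(\theta_1)\le2\inf r(\theta)$, and discard every $\theta$ for which $\rho(T(\theta),T(\theta_1))\le r(\theta)+r(\theta_1)$. Repeat this with the remaining parameters. The events in (3.5) belonging to the chosen parameters are disjoint, so the process stops after at most $N_0$ steps. The points $T(\theta_i)$ form a set $A_0$ which comes within $3r(\theta)$ of each $T(\theta)$.

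Random lists $A_0\supset A_1\supset\cdots\supset A_J$ are now defined. Given $A_j$, set $N=\#(A_j)$ and $\Delta_j=\min_{a\in A_j}\rho(a,T(\theta))$. Let $\hat a$ be the point of $A_j$ nearest to $\hat T$, ties being broken in a fixed order. This is a rule in $\mathcal E$, and by the triangle inequality

$$\rho(\hat a,T(\theta))\le\Delta_j+2\rho(\hat T,T(\theta)).\tag{3.6}$$

Set $\zeta_0=(\delta^3N^{-1/k})^{1/\gamma}$. Take a new block, generate $\lceil1/(\delta\zeta_0)\rceil$ copies of it, and apply the corresponding rule $a^-$ independently to each. Let $A_{j+1}$ be the set of values obtained. (Only finitely many lists can occur, so no question of measurability arises.)

By construction,

$$\log\#(A_{j+1})\le\frac{\log\#(A_j)}{k\gamma}+\frac5\gamma\log\frac1\delta.$$

Hence

$$\log\#(A_J)\le1+\frac{10}\gamma\log\frac1\delta\le\frac{11}\gamma\log\frac1\delta.\tag{3.7}$$

Fix $\theta$ and condition on $A_j$. Let $U$ consist of the points of $A_j$ within $\Delta_j+2r(\theta)$ of $T(\theta)$. By (3.6), $P_\theta(\hat a\in U)\ge\delta$. By (3.1) and Lemma 3, except with probability $\delta$ the new block is such that each copy produces a point of $U$ with conditional probability at least $\zeta_0$. All the copies then miss $U$ with probability at most $e^{-1/\delta}\le\delta$. Thus $\Delta_{j+1}\le\Delta_j+2r(\theta)$ except with probability $2\delta$, and

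$$P_\theta\{\Delta_J>(2J+3)r(\theta)\}\le2J\delta.\tag{3.8}$$

Finally, let $\hat a$ be the point of $A_J$ nearest to $\hat T$. Let $\tilde T$ be the corresponding rule $a^+$, applied to a copy of the last block. By (3.2), (3.6) and (3.7),

$$P_\theta\{\rho(\tilde T,T(\theta))>\Delta_J+2r\mid A_J\}\le\delta^{-11/(k\gamma)}P_\theta\{\rho(\hat T,T(\theta))>r\}+\delta.$$

Together with (3.8) this proves (3.4). ∎

## 4. Transfer of estimators

Theorems 1 and 2 are proved together, with $m=1$ in the case of Theorem 1. *White noise* will mean the model with drifts $\theta,\dots,\theta^m$, and the other models will be called *sampling models*. Conversions into and out of white noise are constructed; two of them in succession connect any two of Models 2–4. Throughout, $n$ is sufficiently large and implied constants depend only on the quantities named in the theorems. Set

$$\beta=\frac p{4p+2d},\qquad\varepsilon_n=n^{-\beta},\qquad k=n^{\beta/2},\qquad\delta=n^{-\nu-1}.$$

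The data of the second model are divided into independent parts; for white noise this is done by the usual randomization. One part, of size $n$, is used for a preliminary estimator.

Partition $I$ into equal cubes with side of order $n^{-1/(2p+d)}$. Estimate the average of $\theta$ over each cube by the natural unbiased linear statistic. By Condition 2 and Bernstein's inequality (or the Gaussian tail bound), the resulting histogram has uniform error $O(n^{-2\beta}\log n)$ except with probability $\delta$. Let $\theta_0$ be the function nearest to it in a fixed finite $(\varepsilon_n/2)$-net of $\Theta$ in the uniform norm, chosen within $\Theta$. Then

$$P_\theta(\|\theta-\theta_0\|_\infty>\varepsilon_n)\le\delta.\tag{4.1}$$

It is therefore enough to treat $\theta_0$ as fixed and to restrict $\Theta$ to the functions within $\varepsilon_n$ of it.

**From sampling to white noise.** An estimator in Model 4 is also an estimator in Model 3, with no larger error probabilities. So Model 4 needs no separate treatment here. Let $\mu$ be the distribution of one observation under $\theta_0$. In Models 2 and 3 the distribution under $\theta$ is $(1+g_\theta)\mu$, where respectively

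$$g_\theta=\frac{\theta-\theta_0}{\theta_0}\qquad\text{and}\qquad g_\theta=\frac{(\theta-\theta_0)(y-\theta_0)}{\theta_0(1-\theta_0)}.$$

In normal regression put $e=y-\theta_0(x)$. The likelihood ratio is $\sum_{j\ge0}(\theta-\theta_0)^jH_j(e)/j!$, where the $H_j$ are the monic Hermite polynomials for the standard normal distribution. Let $\tilde H_j(e)$ be $H_j(e)1\{|e|\le\log n\}$ minus its mean, and set

$$g_\theta=\sum_{j=1}^m(\theta-\theta_0)^j\tilde H_j(e)/j!.$$

The $L^1(\mu)$ distance between $1+g_\theta$ and the likelihood ratio is

$$O\big(\varepsilon_n^{m+1}+\exp\{-(\log n)^2/8\}\big).$$

This is $o(\delta/n)$, because $m\beta\ge\nu+2$. The sample may thus be regarded as drawn from $(1+g_\theta)\mu$, at a cost of $\delta$ in the error probabilities of $\hat T$.

In all three instances Case I holds with $\varepsilon=O(\varepsilon_n\log n)$, so that $\lambda\le2$. Take $t=2n$ and apply $\hat T$ to the first $n$ members of the Poisson sample, using a fixed value if there are fewer. This costs at most another $\delta$.

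It remains to produce the blocks. Observe that

$$(\theta-\theta_0)^j=\sum_{i=1}^j\binom ji(-\theta_0)^{j-i}(\theta^i-\theta_0^i).$$

So in each instance $g_\theta$ is the image of $(\theta^i-\theta_0^i)_{i\le m}$ under a known linear map $F:L^2(I)^m\to L^2(\mu)$ whose norm is at most a constant $C_1$. Take white noise data of size $C_1^2s$, subtract the drifts belonging to $\theta_0$, and rescale to unit noise level. Apply $F/C_1$ and add independent Gaussian noise with covariance $\mathrm{Id}-FF^*/C_1^2$. The result is an observation from $\mathcal G_s(g)$. Each block therefore requires white noise of size $O(n)$.

**From white noise to sampling.** In Model 2 let $\mu$ be Lebesgue measure on $I$. With probability $1/2$ keep an observation $X$ and set $Y=1$. Otherwise draw a new $X$ from $\theta_0/\omega$ and set $Y=-1$. Then (2.1) holds with

$$g_\theta=(\theta-\theta_0)/(2\omega),\qquad B=1,\qquad\sigma^2=D=1/\kappa,$$

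and white noise of size $n$ is equivalent to $\mathcal G_t(g)$ with $t=4\omega^2n$.

In the regression models let $\mu$ be uniform on $S=I\times\{1,\dots,m\}$. Attach to each observation an independent uniform index $j$. Then $H_j(Y)$ has conditional mean $\theta(X)^j$ and bounded conditional second moment. (In Models 3 and 4, $m=1$ and $H_1(Y)=Y$.)

Set $B=\lceil(\log n)^{m+1}\rceil$. Clip $H_j(Y)$ to $[1-B,B-1]$, subtract $\theta_0(X)^j$, and round at random to an adjacent integer without changing the mean. By the exponential or normal tail bound, clipping alters the conditional mean by at most $\exp\{-c_1(\log n)^2\}$ for some $c_1>0$. The new response, paired with $(X,j)$, satisfies (2.1) with $D=1$, $\sigma=O(1)$ and

$$|g(x,j)-\{\theta(x)^j-\theta_0(x)^j\}|\le\exp\{-c_1(\log n)^2\}.$$

Consequently white noise of size $n$, after centering and rescaling, is within $\delta$ in total variation of $\mathcal G_t(g)$ with $t=mn$. In Model 4, take the index set of Sections 2 and 3 to consist of all pairs formed by $\theta$ and an admissible conditional distribution. The resulting bound is then uniform over these distributions.

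Thus Case II holds with $\varepsilon=O(\varepsilon_n)$, and $5(k+1)\varepsilon B\le\sigma^2$. Each block has size $O(n)$.

**Conclusion.** In both directions $\log N_0=O(n)$, while $1/\gamma$ is at most a fixed power of $\log n$. Hence $k\gamma\ge n^{\beta/3}$. Lemma 4 applies with $J=\lceil4/\beta\rceil$, which does not depend on $n$, and

$$\delta^{-11/(k\gamma)}=1+O(n^{-\beta/3}\log n).$$

The total size used is $O(n)$. The additive errors in (3.4), (4.1) and the approximations above amount to $O(\delta)=o(n^{-\nu})$. These statements remain true when two conversions are composed. So (1.1) holds with $c=\beta/4$, and Theorems 1 and 2 are proved.

**The case of no smoothness.** To prove Theorem 3, omit the preliminary estimator and let $\theta_0$ be any fixed member of $\Theta$. Use the preceding reductions for Models 2 and 3. In Model 3 no clipping is needed: round $Y-\theta_0(X)$ and take $B=1$.

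Now $\varepsilon$ and $\gamma$ are constants depending only on $\kappa$. Set $k=22/\gamma$. In Case II enlarge $\sigma$ until $5(k+1)\varepsilon\le\sigma^2$; this does not affect $\gamma$. Let $\delta=n^{-2\nu-2}$. Blocks still have size $O(n)$, and the construction in Lemma 4 produces $A_J$ with $J=O(\log n)$. By (3.7),

$$\#(A_J)^{1/k}\le\delta^{-1/2}.$$

Suppose that $\theta$ and $r$ satisfy the hypothesis of the implication in Theorem 3. In $\mathcal E$ the error of $\hat T$ exceeds $r$ with probability at most $2/5$. In particular $r\ge r(\theta)$.

The last step of Lemma 4 is modified by the majority device of Nemirovsky and Yudin (1983). Take $O(\log n)$ independent repetitions of $\mathcal E$, and in each find the point of $A_J$ nearest to $\hat T$. Among these points select the one about which a ball of smallest radius contains more than half of them. By (3.6) and Hoeffding's inequality, the number of repetitions can be chosen so that, except with probability $\delta$, more than half of the points lie within $\Delta_J+2r$ of $T(\theta)$. The selected point then lies within $3(\Delta_J+2r)$.

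This selection is a rule with values in $A_J$, in the experiment $\mathcal E$ with $t$ multiplied by $O(\log n)$. Let $\tilde T$ be its imitation $a^+$, which requires one block of size $O(n\log n)$. By (3.2) and (3.8),

$$P_\theta\{\rho(\tilde T,T(\theta))>3(2J+5)r\}\le\delta^{1/2}+(2J+1)\delta\le n^{-\nu}.$$

The total size used is $O(n\log n)$, and Theorem 3 is proved.

## 5. The role of the triangle inequality

Suppose that $p<d/2$ and choose $1<h<d/(2p)$. Partition $I$ into $M$ equal cubes, with $M$ of order $n^h$, and set $\varepsilon=c_2M^{-p/d}$. Then $n\varepsilon^2\to\infty$ and $n\varepsilon^2/M\to0$. In the $v$th cube place a rescaled copy $\psi_v$, of height $\varepsilon$, of a fixed Lipschitz bump. If $c_2>0$ is small, the functions

$$\theta_\tau=\tfrac12+\sum_v\tau_v\psi_v,\qquad\tau\in\{-1,1\}^M,$$

satisfy Conditions 1 and 2.

In Model 1 with size $n$, let $\hat\tau_v$ be the maximum likelihood estimate of $\tau_v$. The variables $\hat\tau_v\tau_v$ are independent, with a common mean of order $\varepsilon(n/M)^{1/2}$. Let $2u_n$ be the mean of their sum, so that $u_n$ is of order $\varepsilon(nM)^{1/2}$ and $u_n^2/M\to\infty$. Call a sign vector $a$ *successful* if $\sum a_v\tau_v\ge u_n$. By Chebyshev's inequality, $\hat\tau$ is successful with probability tending to one, uniformly in $\tau$.

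In Model 3 with size $n'$, give $\tau$ the uniform prior. Given the data, the $\tau_v$ are independent, and $|E(\tau_v\mid\text{data})|$ is at most a constant times $\varepsilon$ times the number of observations in the $v$th cube. So for any rule $a$, the sum $\sum a_v\tau_v$ has conditional mean $O(\varepsilon n')$ and conditional variance at most $M$. If $n'\le n^{1+c}$ with $0<c<(h-1)/2$, the probability of success tends to zero uniformly over all rules. These data therefore cannot reproduce white noise of size $n$, even approximately.

Let $T(\theta)=\theta$. On the disjoint union of the functions $\theta_\tau$ and the sign vectors, set $\rho(\theta_\tau,a)=1$ if $a$ is successful for $\tau$. Give every other pair of distinct points distance two. This is a metric. With probability tending to one, the error is one in Model 1 and, under the uniform prior, two in Model 3 whatever estimator is used. (An estimator that identified $\theta_\tau$ would supply the successful vector $\tau$.)

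Hence the factor multiplying $r$ in (1.1) cannot be less than two. If the value two is replaced by numbers tending to infinity, so that the triangle inequality is lost, then no constant factor suffices.
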